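# The Price of Truthful Training of Click-Through Rate Models for Welfare Maximization in Ad Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Welfare-aware losses for click-through rate (CTR) prediction depend on the advertisers' bids. A bid therefore affects both which model is trained and how that model ranks the ads. We ask how much welfare is lost when training and ranking, taken together, must be truthful. The pairwise ranking losses of Lyu et al. (2023) violate truthfulness already with three ads. More generally, with $n$ advertisers, the best truthful training rule loses a worst-case factor of exactly $n$ against the best model in the hypothesis class. We then determine how much the platform can recover by adjusting the trained model. If it may mark down each advertiser's predictions by a factor of at most $R\ge2$, the loss is $\Theta(1+\sqrt{n/R})$. If it may also exclude advertisers from the auctions, the loss is $\Theta(1+\log n/\log R)$. The upper bounds use randomized rules that may leave slots empty, and hold for every hypothesis class and all position multipliers. The lower bounds hold with a single slot.

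## 1. Introduction

An advertising platform ranks ads by the product of a cost-per-click (CPC) bid and a predicted CTR. For a fixed prediction model, a higher bid never brings an advertiser fewer clicks. This monotonicity allows the platform to charge prices under which truthful bidding is optimal.

Several works improve welfare by putting the bids into the training loss. Hummel and McAfee (2017) and Vasile et al. (2017) weight prediction errors by their economic cost. Lyu et al. (2023) propose pairwise ranking losses in which the bids enter both the weights and the comparisons. They prove welfare guarantees for given bids, assuming that the hypothesis class contains the true CTR function.

Under that assumption, the logistic loss also maximizes welfare in the population limit, and it does not use the bids. Bid-dependent training matters most when the class is too small, as when a compact student is distilled from an accurate teacher. The bids then decide which errors the model makes. Since a standing bid is used both in training and in serving, an advertiser can change the model by changing its bid. This raises a question:

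> *Can a CTR model be trained on the bids without making the auction manipulable, and at what cost in welfare?*

We call the worst-case ratio between the welfare of the best model and that of the best truthful training rule the *price of truthful training*.

**Our Contributions.**

- We show that the price is exactly $n$ when the trained model is used as it is (Theorem 3.1). This bound applies to every loss function. We also give explicit failures of the pairwise ranking losses and of training that ignores the bids.
- We show that per-advertiser markdowns by a factor of at most $R\ge 2$ reduce the price to $\Theta(1+\sqrt{n/R})$ (Theorem 4.1). Any fixed $R>1$ already gives $\Theta(\sqrt n)$. The lower bound holds even for a one-parameter log-linear class.
- We show that the power to exclude advertisers reduces the price further, to $\Theta(1+\log n/\log R)$ (Theorem 4.5). Without markdowns, exclusion saves only a constant factor.

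| Price of truthful training | $R=1$ | $2\le R<\infty$ | $R=\infty$ |
|---|---|---|---|
| Without exclusion | $n$ | $\Theta(1+\sqrt{n/R})$ | $1$ |
| With exclusion | $\Theta(n)$ | $\Theta(1+\log n/\log R)$ | $1$ |

### 1.1 Related Works

**Welfare-Aware CTR Prediction.** The losses cited above treat the bids as data, and their analyses do not address incentives created by training. Badanidiyuru (2026) asks whether auction outcomes are monotone in the quality of the model. We study monotonicity in the bids when the model depends on them.

**Truthful Learning.** The closest work is Sadi et al. (2026). They prove that bid-weighted risk minimization for classification is monotone for every score-based class, so a welfare-maximizing classifier can be trained truthfully. There, the classifier alone determines the allocation. In an ad auction the bids are used again after training, and our results show that their conclusion then fails by a factor of $n$.

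Elahi et al. (2026) obtain truthful ad auctions by learning a bid-independent range of allocations, following Nisan and Ronen (2007). Our case $R=\infty$ is an instance of that known principle. For finite $R$, the feasible allocations move with the bids. Liu et al. (2026) use click thinning to obtain truthfulness in a different advertising model. Babaioff et al. (2009) and Devanur and Kakade (2009) bound the cost of truthfulness when CTRs must be explored. The cost studied here is present even when all CTRs are known.

**Combining Monotone Algorithms.** Taking the best outcome of several monotone algorithms need not be monotone. Mu'alem and Nisan (2002) give a sufficient condition for monotonicity, and Blumrosen (2007) gives necessary and sufficient conditions. Chawla et al. (2012) prove lower bounds for efficient black-box conversions of algorithms into mechanisms. Our lower bounds allow unlimited computation. To our knowledge, no earlier work determines the welfare cost of truthfully selecting a CTR model.

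Our upper bounds borrow three ideas. The first is proportional fairness (Nash, 1950; Kelly, 1997); fair lotteries also give square-root welfare bounds in voting (Ebadian et al., 2022). The second is to round a benchmark so that one bidder has little influence on it (Goldberg and Hartline, 2003). The third is to classify and randomly select (Awerbuch et al., 1994).

## 2. Models and Preliminaries

An *instance* has $n$ advertisers who take part in $T$ auctions. In auction $t$, the ad of advertiser $i$ has features $x_{ti}$ and CTR $p_{ti}\in[0,1]$. The position multipliers are $1=\alpha_1\ge\dots\ge\alpha_n\ge0$, and a single-slot auction has $\alpha_2=0$. The hypothesis class $\mathcal H$ is any nonempty set of functions from features to $[0,1]$. We do not assume realizability.

Each advertiser submits one CPC bid $b_i>0$. A model $f$ ranks the ads in auction $t$ by $b_if(x_{ti})$, with ties going to the smaller index. If $\mathrm{rank}_t(i)$ is the resulting position, the expected number of clicks of advertiser $i$ is

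$$q_i(f,b)=\sum_{t=1}^T\alpha_{\mathrm{rank}_t(i)}\,p_{ti}.$$

The vector $q(f,b)$ takes finitely many values and is unchanged when $b$ is scaled. Our benchmark is

$$\mathrm{Welfare}_{\mathcal H}(b)=\max_{f\in\mathcal H}\ b\cdot q(f,b).$$

Vector inequalities and products such as $\mu b$ are coordinatewise. We write $z_S$ for the vector $z$ with its coordinates outside $S$ set to zero.

Most of our lower bounds use the following construction.

**Example 2.1 (Niche Ads).** There are $n$ single-slot auctions, with $x_{ti}=(t,i)$ and $p_{ti}=\mathbb 1\{t=i\}$. Thus each ad is clicked only in its *own* auction. Given $\eta\in(0,1]$, define for $\phi\in[0,1]^n$

$$f_\phi(x_{ti})=\tfrac12\,\phi_i\,(1+\eta\mathbb 1\{t=i\}).$$

We write $f_S$ when $\phi$ is the indicator of a set $S$.

Take $n=5$, $\eta=0.1$ and $\mathcal H=\{f_{\{1,2,3\}},f_{\{4,5\}}\}$. When everyone bids $1$, the two models have welfare $3$ and $2$. If advertiser 1 bids $1.5$, it wins every auction under the first model, whose welfare drops to $1.5$. Welfare-maximizing training now selects the second model. By raising its bid, advertiser 1 has gone from one click to none.

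### 2.1 Truthful Training Rules

A *training rule with tolerance $R\ge1$* observes the bids and draws a model $f\in\mathcal H$ and markdowns $\mu\in[1/R,1]^n$. The auctions use the predictions $\mu_if(x_{ti})$. After ranking, the rule may withhold an ad, leaving its slot empty. For $R=\infty$ we allow $\mu\in(0,1]^n$.

The tolerance bounds how far the served predictions may depart from the trained model. It is a calibration budget, which matters when the predictions are also used for purposes other than ranking.

The attainable vectors of expected clicks form the polytope

$$F_R(b)=\Big\{z\ge0:\ z\le z'\text{ for some }z'\in\mathrm{conv}\{q(f,\mu b): f\in\mathcal H,\ \mu\in[1/R,1]^n\}\Big\}.$$

We identify a rule with a map $b\mapsto z(b)\in F_R(b)$. Its welfare is $b\cdot z(b)$. The rule may know the whole instance, as if it had a perfect teacher. Our lower bounds therefore also cover rules that learn from sampled clicks.

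A rule is *truthful* if each $z_i(b)$ is nondecreasing in $b_i$. This condition is necessary and sufficient for the existence of payments under which bidding one's value per click maximizes expected value minus payment, whatever the other bids are (Myerson, 1981; Archer and Tardos, 2001).

**Definition 2.2 (Price of Truthful Training).** The price of an instance is the infimum of all $\gamma\ge1$ for which some truthful rule with tolerance $R$ satisfies $b\cdot z(b)\ge\mathrm{Welfare}_{\mathcal H}(b)/\gamma$ for every $b$. Let $\Gamma(n,R)$ be the supremum of the price over instances with $n$ advertisers.

Our upper bounds rest on the following comparison between bid vectors.

**Lemma 2.3.** *Fix $f\in\mathcal H$ and bid vectors $a,b$.*

1. *If $i$ maximizes $b_j/a_j$ over $j$, then $q_i(f,b)\ge q_i(f,a)$.*
2. *If $b\le Ra$ and $b_i\ge a_i$ for all $i\in S$, then $q(f,a)_S\in F_R(b)$.*

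Define

$$m_i(b)=\max_{z\in F_R(b)}z_i,\qquad M(b)=\max_i\, b_im_i(b).$$

The *leader* at $b$ is the smallest index attaining $M(b)$. The rule $\mathrm{lead}(b)$ gives the leader $i$ exactly $m_i(b)$ expected clicks and withholds all other ads. Its welfare is $M(b)$.

**Lemma 2.4.** *The rule $\mathrm{lead}$ is truthful. If $b'$ is obtained from $b$ by weakly raising $b_i$, then*

$$\mathrm{lead}_i(b')\ge m_i(b)\qquad\text{or}\qquad b_i'm_i(b)\le b_i'm_i(b')\le M(b).$$

Both lemmas are proved in Appendix A.1. Finally, every rule $g$ has a *monotone envelope*

$$\underline g_i(b)=\inf_{b_i'\ge b_i}g_i(b_i',b_{-i}).$$

The envelope is truthful by construction, and it is feasible because $0\le\underline g\le g$.

## 3. The Price of Truthful Training

We begin with the two extreme tolerances.

**Theorem 3.1.** *For every $n$, $\Gamma(n,1)=n$ and $\Gamma(n,\infty)=1$.*

The proof is in Appendix A.2. Without markdowns, no truthful rule has a better worst-case guarantee than serving a single advertiser. With unbounded markdowns, the feasible set no longer depends on the bids, and truthfulness is free.

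### 3.1 Failure of the Pairwise Ranking Losses

Consider one auction and write $v_i=b_ip_i$ and $s_i=b_if(x_i)$. In expectation over the clicks, and with a perfect teacher, the losses of Lyu et al. (2023) are

$$\begin{aligned}
\mathcal R&=\sum_{i,j}(v_i-v_j)\mathbb 1\{s_i\le s_j\},&
\mathcal R^{\log}_\sigma&=\sum_{i,j}(v_i-v_j)\log\big(1+e^{-\sigma(s_i-s_j)}\big),\\
\mathcal R^{\rm hinge}_\sigma&=\sigma\sum_{i,j}(v_i-v_j)(s_j-s_i)_+,&
\mathcal R^{\rm hinge,+}_\sigma&=\sigma\sum_{i,j}(v_i-v_j)_+(s_j-s_i)_+.
\end{aligned}$$

**Proposition 3.2.** *There is one single-slot auction with three ads and two models on which minimizing any one of these four losses is not truthful. This holds for every $\sigma>0$, and after adding any multiple of the expected logistic loss.*

Appendix A.3 gives the instance. Since monotonicity fails, no choice of payments repairs the incentives.

### 3.2 Failure of Ignoring the Bids

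Training without the bids is truthful, but it can be much worse than the bound of Theorem 3.1.

**Proposition 3.3.** *Fix $R<\infty$ and an integer $N\ge2$. There is a single-slot instance with two advertisers on which every rule that draws its model independently of the bids has welfare at most $\frac2N\mathrm{Welfare}_{\mathcal H}(b)$ for some $b$. The markdowns may depend on the bids.*

The proof is in Appendix A.4.

## 4. Recovering Welfare with Bounded Markdowns

Our main result determines the price between the two extremes.

**Theorem 4.1.** *For all $n\ge1$ and $1<R<\infty$,*

$$\frac14\sqrt{\frac nR}\ \le\ \Gamma(n,R)\ \le\ 272\max\Big\{1,\ \frac{16\sqrt{nR}}{R-1}\Big\}.$$

*In particular, $\Gamma(n,R)=\Theta(1+\sqrt{n/R})$ uniformly over $n\ge1$ and $R\ge2$.*

Thus any fixed tolerance above $1$ lowers the price from $n$ to order $\sqrt n$. A constant price is attainable exactly when $R=\Omega(n)$. The proof is in Appendix A.7, and we have not optimized the constants.

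The lower bound divides the advertisers of Example 2.1 into groups, with one model per group. It does not depend on the class being finite.

**Proposition 4.2.** *Let $1\le R\le n-2$. There is a single-slot instance with scalar features and $\mathcal H=\{x\mapsto e^{\vartheta x}/Z_\vartheta:\vartheta\in\mathbb R\}$ whose price is at least $\frac1{16}\sqrt{(n-2)/R}$. Here $Z_\vartheta$ is the maximum of $e^{\vartheta x}$ over the features of the instance.*

This is proved in Appendix A.8.

### 4.1 Two Truthful Rules

To give an advertiser clicks, a truthful rule must give it at least as many at every higher bid. By Lemma 2.4, the leader rule does this once the bid is high enough. The difficulty lies in the bids in between. We use one rule for advertisers who contribute little welfare and another for those who contribute more.

In both lemmas below, $b$ is any bid vector, $f\in\mathcal H$ is any model, and $v_i=b_iq_i(f,b)$. The set $S$ is any nonempty set of advertisers with $v_i>0$, and $V=\sum_{i\in S}v_i$. The rules do not depend on $f$ or $S$.

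**Lemma 4.3 (Small Contributions).** *Let $R>1$ and $\beta=\sqrt R$, and let $w_0,w_1,\ldots$ be positive weights summing to $1$. There is a truthful rule $z$ with welfare at least $M(b)/2$ such that, whenever $v_i\le\tau$ for all $i\in S$,*

$$b\cdot z(b)\ \ge\ \frac{V^2/2}{V+4n\sum_{\delta\ge0}w_\delta^{-1}\min\{\tau,\ \beta^{1-\delta}M(b)\}}.$$

This rule places the bid vector at a corner of a random cube and draws a model from a proportionally fair lottery attached to the cube. The lottery is the same at every corner, so it reserves clicks for advertisers who raise their bids. The details are in Appendix A.5.

**Lemma 4.4 (Large Contributions).** *Let $R\ge8$ and $\kappa\ge1$. There is a truthful rule $z$ such that, whenever $v_i\ge4V/(\kappa R)$ for all $i\in S$,*

$$b\cdot z(b)\ \ge\ \frac{V}{12\kappa}.$$

This rule treats each model as an offer of clicks at notional prices and selects the offer with the largest advertiser surplus. Markdowns keep the selected offer available until the advertiser who raises its bid becomes the leader. The details are in Appendix A.6.

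For intuition, suppose that $s$ advertisers share the welfare equally. The first rule loses roughly $n/s$ and the second loses roughly $1+s/R$. These losses meet near $s=\sqrt{nR}$.

### 4.2 Excluding Advertisers

Withholding an ad leaves its slot empty. A platform may instead be able to remove advertisers before ranking, so that the others move up. Let $\Gamma^{\rm ex}(n,R)$ be the price when a rule may also draw a set of advertisers to remove from all auctions.

**Theorem 4.5.** *We have $n/7\le\Gamma^{\rm ex}(n,1)\le n$. Uniformly over $n\ge1$ and $2\le R<\infty$,*

$$\Gamma^{\rm ex}(n,R)=\Theta\Big(1+\frac{\log n}{\log R}\Big).$$

The proof is in Appendix A.9. Exclusion lets tolerance $R$ simulate tolerance $R^L$ at the cost of a factor $L$, so the upper bound follows from the constant-price regime of Theorem 4.1.

## 5. Conclusion and Future Work

Training a CTR model on the bids has an incentive cost, and we have determined it up to constants for $R=1$ and all $R\ge2$. Three questions remain. Our bounds do not match when $R$ tends to $1$ as $n$ grows. Our rules are existence results that use exact CTRs, and we make no claim about their running time or empirical performance. Finally, the upper bounds leave some slots empty, and we do not know the price when every slot must be filled.

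## A. Omitted Proofs

### A.1 Proofs of Lemmas 2.3 and 2.4

*Proof of Lemma 2.3.* Passing from $a$ to $b$ multiplies the scores of $i$ by at least as much as those of any other advertiser. Every ad ranked behind $i$ therefore stays behind it, including under ties. This proves part 1.

For part 2, set $\mu_j=\min\{1,a_j/b_j\}\in[1/R,1]$. Then $\mu b\le a$, with equality on $S$. Part 1 gives $q(f,\mu b)\ge q(f,a)_S$. ∎

*Proof of Lemma 2.4.* Applying Lemma 2.3(1) for each $f$ and $\mu$ gives $m_i(b')\ge m_i(b)$, and $m_j(b')\le m_j(b)$ for $j\ne i$. Hence a leader who raises its bid remains the leader and receives no fewer clicks, which proves truthfulness.

If $i$ leads at $b'$, the first alternative holds. Otherwise some $j\ne i$ leads, and $b_i'm_i(b')\le b_jm_j(b')\le M(b)$. ∎

### A.2 Proof of Theorem 3.1

*Unbounded markdowns.* Every bid vector is proportional to $\mu b$ for some $\mu\in(0,1]^n$, so $F_\infty(b)$ does not depend on $b$. Let $z(b)$ maximize $b\cdot z$ over this set. If $b$ and $b'$ differ only in coordinate $i$, adding their optimality inequalities gives $(b_i'-b_i)(z_i(b')-z_i(b))\ge0$. Thus $\Gamma(n,\infty)=1$.

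*Upper bound for $R=1$.* We have $\mathrm{Welfare}_{\mathcal H}(b)\le\sum_ib_im_i(b)\le nM(b)$, so the leader rule gives $\Gamma(n,1)\le n$.

*Lower bound for $R=1$.* Fix an integer $N\ge1$ and $\epsilon>0$. Put $d_i=(N+2)^i$. For $k\in\mathbb Z_{\ge0}^n$, let $|k|=\sum_ik_i$ and define bids

$$b(k)_i=\exp(\epsilon d_ik_i).$$

Use Example 2.1 with $1+\eta<e^\epsilon$ and $\mathcal H=\{f_{1/b(k)}:|k|=N\}$. At $b(k)$ with $|k|=N$, the model $f_{1/b(k)}$ gives every advertiser its own auction. The benchmark there is at least $n$.

Now let $|l|=N+1$. At the bids $b(l)$, the model $f_{1/b(k)}$ gives scores proportional to

$$\exp\big(\epsilon d_i(l_i-k_i)\big)\,(1+\eta\mathbb 1\{t=i\}).$$

At least one of the integers $d_i(l_i-k_i)$ is positive. The positive ones are distinct, since $(N+1)d_i<d_{i+1}$. Hence the largest exceeds every other by at least $1$, and one advertiser wins every auction. Every rule therefore satisfies $\sum_iz_i(b(l))\le1$.

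For a truthful rule,

$$\sum_{|k|=N}\sum_iz_i(b(k))\le\sum_{|k|=N}\sum_iz_i(b(k+e_i))\le\sum_{|l|=N+1}\sum_iz_i(b(l))\le\binom{N+n}{n-1}.$$

There are $\binom{N+n-1}{n-1}$ vectors with $|k|=N$. At one of them, the total number of clicks is at most $(N+n)/(N+1)$, and the welfare is at most $e^{\epsilon d_nN}(N+n)/(N+1)$. Letting $\epsilon\to0$ and then $N\to\infty$ proves $\Gamma(n,1)\ge n$. ∎

### A.3 Proof of Proposition 3.2

Let all three CTRs be $1/2$. The two models predict

$$f=(0.9,\ 0.05,\ 0.01),\qquad f'=(0.01,\ 0.05,\ 0.9).$$

Their expected logistic losses are equal, so that term does not affect the choice. For each loss we give two bid vectors that differ only in $b_1$. At the lower bid, $f$ is selected and ad 1 wins. At the higher bid, $f'$ is selected and ad 3 wins.

*The indicator loss.* Without ties, $\mathcal R$ equals the bid of the last-ranked ad minus the bid of the first-ranked ad. At $b=(9,2,8)$, the losses of $f$ and $f'$ are $-1$ and $1$. At $b=(11,2,8)$, they are $-3$ and $-6$.

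*The logistic and hinge surrogates.* Since $\log(1+e^{-u})-\log(1+e^u)=(-u)_+-u_+=-u$, both losses equal $-\sigma\sum_{i<j}(v_i-v_j)(s_i-s_j)$. The loss of $f$ minus that of $f'$ is

$$0.445\,\sigma\,(b_3-b_1)(2b_1+2b_3-b_2).$$

This is negative at $b=(1,17,7)$ and positive at $b=(6,17,7)$.

*The teacher-based hinge loss.* Use the same two bid vectors. In units of $\sigma/2$, the loss of $f$ is $5.78$ at the first and $55.38$ at the second. The loss of $f'$ is $54.5$ at both. ∎

### A.4 Proof of Proposition 3.3

Take $N$ auctions with $p_{t1}=0$ and $p_{t2}=N^{-t}$, and put $\Lambda=2R$. For $k\in[N]$, model $f_k$ predicts $(\Lambda^{-2k-1},1)$ in auction $k$ and $(1,0)$ in all other auctions.

At the bids $(\Lambda^{2l},1)$, advertiser 2 wins auction $k$ under $f_k$ exactly when $k\ge l$, whatever the markdowns. It wins no other auction. The welfare of $f_k$ is therefore $N^{-k}\mathbb 1\{k\ge l\}$.

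Choose $l\in[N]$ such that $f_l$ is drawn with probability at most $1/N$. The benchmark is $N^{-l}$, while the rule obtains at most $2N^{-l-1}$. ∎

### A.5 Proof of Lemma 4.3

*Step 1: Fair lotteries.* Define the level vector $k(b)$ by $k(b)_i=\lfloor\log_\beta b_i\rfloor$. For $h\in\mathbb Z^n$ and an integer $\delta\ge0$, let

$$P(h,\delta)=\mathrm{conv}\big\{q(f',c)_{[n]\setminus Y}:\ f'\in\mathcal H,\ Y\subseteq[n],\ k(c)=h+\delta\mathbf 1_Y\big\}.$$

Let $J$ be the set of coordinates that are not identically zero on this polytope. Let $\pi(h,\delta)$ maximize $\sum_{i\in J}\log u_i$ over $u\in P(h,\delta)$. By convexity the polytope contains a point that is positive on $J$, so $\pi(h,\delta)$ is positive on $J$. First-order optimality gives

$$\sum_{i:\,u_i>0}\frac{u_i}{\pi_i(h,\delta)}\le|J|\le n\qquad\text{for all }u\in P(h,\delta).\tag{1}$$

*Step 2: Feasibility.* We claim that

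$$k(b)=h+\delta\mathbf 1_X\quad\Longrightarrow\quad u_X\in F_R(b)\ \text{ for all }u\in P(h,\delta).\tag{2}$$

By convexity it suffices to treat a generator $u=q(f',c)_{[n]\setminus Y}$. Put $a=\beta^{\delta-1}c$. For every $j$,

$$b_j<\beta^{h_j+\delta+1}\le\beta^{\delta+1}c_j=Ra_j.$$

For $i\in X\setminus Y$, we have $c_i<\beta^{h_i+1}$, and so $b_i\ge\beta^{h_i+\delta}>a_i$. Since $q(f',a)=q(f',c)$, Lemma 2.3(2) proves (2).

*Step 3: The rule.* Let $X$ be a uniformly random subset of $[n]$, and set

$$g^\delta(b)=\mathbb E\big[\pi(k(b)-\delta\mathbf 1_X,\delta)_X\big],\qquad g=\tfrac12\,\mathrm{lead}+\tfrac12\sum_{\delta\ge0}w_\delta\, g^\delta.$$

The rule $g$ is feasible by (2), since $F_R(b)$ is compact and convex. Take $z=\underline g$. Because $\mathrm{lead}$ is truthful, $z\ge\mathrm{lead}/2$, and the welfare of $z$ is at least $M(b)/2$.

*Step 4: Clicks after a raise.* Fix $b$ and $f$, and write $q=q(f,b)$ and $\pi^{X,\delta}=\pi(k(b)-\delta\mathbf 1_X,\delta)$. Define

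$$y_{i\delta}=\mathbb E\big[\mathbb 1\{i\notin X\}\,\pi_i^{X,\delta}\big].$$

Suppose $k(b')=k(b)+\delta e_i$. For $X\ni i$ we have $k(b')-\delta\mathbf 1_X=k(b)-\delta\mathbf 1_{X\setminus\{i\}}$. Therefore

$$g_i^\delta(b')=y_{i\delta}.\tag{3}$$

For each $X$, the vector $q_{[n]\setminus X}$ is a generator of $P(k(b)-\delta\mathbf 1_X,\delta)$. In particular, $\pi_i^{X,\delta}>0$ whenever $q_i>0$ and $i\notin X$. For $q_i>0$, Jensen's inequality gives

$$\mathbb E\big[1/\pi_i^{X,\delta}\ \big|\ i\notin X\big]\ge\frac1{2y_{i\delta}}.$$

Apply (1) to $q_{[n]\setminus X}$ and average over $X$. Since $\Pr(i\notin X)=1/2$, we obtain

$$\sum_{i:\,q_i>0}\frac{q_i}{y_{i\delta}}\le4n.\tag{4}$$

*Step 5: Welfare.* For $i\in S$, define

$$\Delta_i=\{\delta\ge0:\ v_i\le\beta^{1-\delta}M(b)\},\qquad t_i=1+\sum_{\delta\in\Delta_i}\frac{q_i}{w_\delta y_{i\delta}}.$$

The set $\Delta_i$ is finite because $v_i>0$.

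Weakly raise $b_i$ to $b_i'$, and let $\delta$ be the increase in its level, so that $b_i'>\beta^{\delta-1}b_i$. Recall that $q_i\le m_i(b)$. In the first alternative of Lemma 2.4, $2g_i(b')\ge q_i$. In the second, $b_i'q_i\le M(b)$, so $\delta\in\Delta_i$, and (3) gives $2g_i(b')\ge w_\delta y_{i\delta}$. In both cases $2g_i(b')\ge q_i/t_i$. Hence $z_i(b)\ge q_i/(2t_i)$.

By (4),

$$\sum_{i\in S}v_it_i\le V+4n\sum_{\delta\ge0}w_\delta^{-1}\min\{\tau,\ \beta^{1-\delta}M(b)\}.$$

The Cauchy–Schwarz inequality completes the proof:

$$b\cdot z(b)\ge\frac12\sum_{i\in S}\frac{v_i}{t_i}\ge\frac{V^2/2}{\sum_{i\in S}v_it_i}.\qquad∎$$

### A.6 Proof of Lemma 4.4

Throughout, a power of two means $2^j$ with $j\in\mathbb Z$.

*Step 1: Offers.* An *offer* is a pair $o=(c,u)$ in which every $c_i$ is a power of two and

$$u=q(f',a)_A\quad\text{for some }f'\in\mathcal H,\ A\subseteq[n],\text{ and }a\text{ with }c/2\le a\le c.$$

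The offer is *open* at $b$ if $b\le Rc/2$. Its sale and its surplus are

$$\mathrm{sale}(o,b)=u_{\{i:\,b_i>c_i\}},\qquad U(o,b)=\sum_iu_i(b_i-c_i)_+.$$

The sale of an open offer lies in $F_R(b)$, by Lemma 2.3(2) applied to $a$. If $b'$ is obtained from $b$ by raising $b_i$, then every offer open at $b'$ is open at $b$, and

$$U(o,b')-U(o,b)\le(b_i'-b_i)\,\mathrm{sale}_i(o,b').\tag{5}$$

*Step 2: The rule.* An offer has *grade* $\theta>0$ if

$$c_iu_i\ge\frac{2\theta}{\kappa R}\quad\text{whenever }u_i>0.$$

Let $\Phi_\theta(b)$ be the largest surplus among the offers of grade $\theta$ that are open at $b$. Such offers exist: take $u=0$ and $c$ large. The maximum is attained because $u$ and each $(b_i-c_i)_+$ take finitely many values over the open offers. Fix a maximizer for each $(\theta,b)$, and let $s^\theta(b)$ be its sale.

The function $\Phi_\theta(b)$ is bounded and nonincreasing in $\theta$. Let $\theta(b)$ be the largest power of two with $\Phi_\theta(b)\ge\theta$, and set

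$$g(b)=\tfrac13\big(\mathrm{lead}(b)+s^{\theta(b)}(b)+s^{\theta(b)/2}(b)\big).$$

If no such power of two exists, replace the last two terms by zero. Take $z=\underline g$.

*Step 3: The selected grade is large.* Fix $b,f,S$ as in the lemma. Since $z\ge\mathrm{lead}/3$, we may assume $M(b)\le V/(4\kappa)$.

Let $c_i$ be the power of two in $(b_i/4,b_i/2]$, and let $u=q(f,b)_S$. This is an offer, as witnessed by $a=b/4$. It is open at $b$ because $R\ge8$, and its surplus is at least $V/2$. For $i\in S$ we have $c_iu_i\ge v_i/4\ge V/(\kappa R)$, so it has every grade up to $V/2$. Hence $\theta:=\theta(b)$ exists and satisfies

$$\theta>V/4,\qquad M(b)\le\theta/\kappa\le\theta.\tag{6}$$

*Step 4: The selected sale survives the envelope.* We claim that $z(b)\ge s^\theta(b)/3$. Now let $o=(c,u)$ denote the maximizer for $(\theta,b)$. Take $i$ with $s_i^\theta(b)=u_i>0$, so that $b_i>c_i$. Clearly $g_i(b)\ge u_i/3$. Raise $b_i$ to $b_i'>b_i$. We must show that $g_i(b')\ge u_i/3$.

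Since $u_i\le m_i(b)$, this is immediate in the first alternative of Lemma 2.4. In the second, (6) and the grade of $o$ give

$$b_i'u_i\le b_i'm_i(b')\le M(b)\le\theta/\kappa\le Rc_iu_i/2.$$

Thus $o$ is still open at $b'$, and $\Phi_\theta(b')\ge\theta$.

By (5), the surplus of any offer open at $b'$ has risen by at most $b_i'm_i(b')\le\theta$. For every $\theta'\ge4\theta$, the maximality of $\theta$ therefore gives

$$\Phi_{\theta'}(b')\le\Phi_{2\theta}(b)+\theta<3\theta<\theta'.$$

It follows that $\theta(b')\in\{\theta,2\theta\}$. In either case, $g(b')\ge s^\theta(b')/3$.

Let $o'$ be the maximizer for $(\theta,b')$. Both $o$ and $o'$ have grade $\theta$ and are open at both bid vectors. Their optimality and (5) imply

$$(b_i'-b_i)\,s_i^\theta(b')\ge U(o',b')-U(o',b)\ge U(o,b')-U(o,b)=(b_i'-b_i)\,u_i.$$

This proves the claim. Finally,

$$b\cdot z(b)\ge\tfrac13\,b\cdot s^\theta(b)\ge\tfrac13\Phi_\theta(b)\ge\tfrac13\theta>\frac V{12}\ge\frac{V}{12\kappa}.\qquad∎$$

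### A.7 Proof of Theorem 4.1

*Upper bound.* Set

$$\kappa=\max\Big\{1,\frac{16\sqrt{nR}}{R-1}\Big\},\qquad\rho=\max\{R^{-1/4},\tfrac12\},\qquad w_\delta=(1-\rho)\rho^\delta,\qquad C=\frac{1}{\rho^6(1-\rho)^2}.$$

For $R\ge16$ we have $\sqrt C=16$. For $R<16$ we have

$$\sqrt C=\frac{1+\rho^{-1}+\rho^{-2}+\rho^{-3}}{1-\rho^4}\le\frac{15R}{R-1}.$$

In both cases $Cn/R\le\kappa^2$.

Run the rules of Lemmas 4.3 and 4.4 with probability $1/2$ each. If $R<8$, run only the first. The resulting rule is truthful.

Fix $b$ with $W=\mathrm{Welfare}_{\mathcal H}(b)>0$, and let $v_i=b_iq_i(f,b)$ for an optimal $f$. It suffices to show that one of the rules being run has welfare at least $W/(136\kappa)$. If $M(b)\ge W/(2\kappa)$, the first rule does. So assume $M(b)<W/(2\kappa)$, and put $\tau=4W/(\kappa R)$. There are two cases.

1. *The advertisers with $v_i\ge\tau$ contribute $V\ge W/2$.* Any one of them satisfies $\tau\le v_i\le M(b)<W/(2\kappa)$, so $R>8$. Also $\tau\ge4V/(\kappa R)$. Lemma 4.4 gives welfare at least $W/(24\kappa)$.

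2. *The advertisers with $0<v_i<\tau$ contribute $V\ge W/2$.* Since $M(b)\le R\tau=\beta^2\tau$ and $\beta^{-1}\le\rho^2$,
$$\min\{\tau,\beta^{1-\delta}M(b)\}\le\tau\min\{1,\beta^{3-\delta}\}\le\tau\rho^{2\delta-6}.$$
The series in Lemma 4.3 is therefore at most $C\tau$. Since $4nC\tau\le16\kappa W$, the first rule has welfare at least
$$\frac{W^2/8}{W+16\kappa W}\ge\frac W{136\kappa}.$$

*Lower bound.* The claim is trivial for $R>n$. Otherwise, set

$$r=\big\lfloor\sqrt{n/R}\big\rfloor\ge\tfrac12\sqrt{n/R},\qquad s=\lfloor n/r\rfloor\ge\tfrac12\sqrt{nR}.$$

In Example 2.1, choose disjoint groups $G_1,\dots,G_r$ of size $s$, and let $\mathcal H=\{f_{G_1},\dots,f_{G_r}\}$. Fix $\Lambda>R(1+\eta)$. Call an advertiser *high* if it bids $\Lambda$. All other advertisers bid $1$, including those outside the groups. If $G_k$ has exactly one high member, that member wins every auction under $f_{G_k}$, whatever the markdowns.

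Call a bid vector *full* if every group has exactly one high member. Call it *vacant* if one group has none and every other group has exactly one. There are $s^r$ full vectors and $rs^{r-1}$ vacant ones.

At a full vector, any rule delivers at most one click in total. At a vacant vector $b$, let $Z(b)$ be the total clicks of the group with no high member. Raising the bid of a member of that group gives a bijection from pairs (vacant vector, member of that group) to pairs (full vector, high advertiser). Truthfulness therefore implies

$$\sum_{b\text{ vacant}}Z(b)\le s^r.$$

Some vacant $b$ thus has $Z(b)\le s/r$. At this $b$, all remaining advertisers together receive at most one click, so the welfare is at most $s/r+\Lambda$. The model of the group with no high member has welfare $s$. Letting $\eta\to0$ and $\Lambda\to R$, we obtain

$$\frac1{\Gamma(n,R)}\le\frac1r+\frac Rs\le4\sqrt{\frac Rn}.\qquad∎$$

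### A.8 Proof of Proposition 4.2

Define $r$ and $s$ as in Appendix A.7, with $n-2$ in place of $n$. Put $D=3\ln(6R^2)$ and $\eta=\ln2/(D(r+1))$. Members of $G_k$ have *type* $k$. One further advertiser has type $r+1$, and all the remaining ones, of which there is at least one, have type $0$.

An advertiser of type $k$ bids $e^{-Dk^2/2}$, or $3R$ times as much if it is high. Each group member has its own auction, in which its feature is $k+\eta$ and its CTR is $e^{D(k^2-r^2)/2}$. In every other case, an ad of type $k$ has feature $k$ and CTR $0$. In units of $e^{-Dr^2/2}$, a group member shown in its own auction contributes welfare $1$, or $3R$ if it is high.

Write $\vartheta=Dw$. Up to a common additive constant, the logarithm of the score of a type-$k$ ad is

$$-\tfrac D2(k-w)^2+Dw\eta\,\mathbb 1\{\text{own auction}\}+\xi,\qquad\xi\in[-\ln R,\ \ln(3R)],$$

where $\xi$ accounts for the markdown and for a high bid.

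Suppose $0\le w\le r+1$. The middle term lies in $[0,\ln2]$, so the sum of the last two terms ranges over an interval of length $D/3$. Some type is within $1/2$ of $w$. Since $D/2-D/8>D/3$, every winner has a type with $|k-w|<1$. Hence at most two groups contain winners. In a group with a high member, only that member can win, because $\ln3>\ln2$.

At $w=0$ only type $0$ wins, and at $w=r+1$ only type $r+1$ wins. These types have the smallest and the largest features, so they continue to win for $w<0$ and $w>r+1$, respectively. Those parameters yield no clicks.

Now repeat the count of Appendix A.7, replacing each member's clicks by the probability that it is shown in its own auction. The two are proportional, so monotonicity still applies. At a full vector these probabilities sum to at most $2$. Hence some vacant vector has welfare at most $2s/r+6R$. If $G_k$ is its group with no high member, the parameter $w=k$ gives welfare $s$. The ratio is at most

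$$\frac2r+\frac{6R}s\le16\sqrt{\frac R{n-2}}.\qquad∎$$

### A.9 Proof of Theorem 4.5

The case $n=1$ is trivial, so let $n\ge2$.

*Upper bounds.* Theorem 3.1 gives $\Gamma^{\rm ex}(n,1)\le n$. We next show that for every integer $L\ge1$,

$$\Gamma^{\rm ex}(n,R)\le L\,\Gamma(n,R^L).\tag{7}$$

Given $f$ and $\mu\in[R^{-L},1]^n$, partition the advertisers into classes $l=0,\dots,L-1$, with $\mu_i\in[R^{-l-1},R^{-l}]$ in class $l$. Choose a class uniformly, exclude all other advertisers, and use the markdowns $R^l\mu_i\in[1/R,1]$. No remaining ad moves down, so each advertiser receives at least $q_i(f,\mu b)/L$ expected clicks.

By mixing and withholding, we can therefore implement $z/L$ for every rule $z$ with tolerance $R^L$. This preserves truthfulness and proves (7). For $R\ge2$, take $L=\lceil\log_Rn\rceil$. Theorem 4.1 gives $\Gamma(n,R^L)=O(1)$, as required.

*Lower bounds.* Fix an integer $1\le L<n$. Use Example 2.1 with $\mathcal H=\{f_S:S\subseteq[n]\}$, and fix $\Lambda>R(1+\eta)$. For $A\subseteq[L]$, form a random bid vector $b^A$ by assigning the bids $\Lambda^l$, $l\in A$, to distinct uniformly random advertisers. Call these advertisers high. All others bid $1$. The model $f_S$, with $S$ the set of advertisers bidding $1$, has welfare $n-|A|$.

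Under any model, markdowns and exclusions, at most one high advertiser receives a click. Indeed, if all remaining scores are zero, one advertiser wins every auction. Otherwise, any two winners have marked-down bids within a factor $1+\eta$ of each other, which is impossible for two high advertisers.

Let $y(A)$ be the expected clicks of a uniformly random advertiser bidding $1$ in $b^A$. For $l\in A$, let $y_l(A)$ be the expected clicks of the advertiser bidding $\Lambda^l$. Truthfulness gives $y(A)\le y_l(A\cup\{l\})$ for $l\notin A$. Therefore

$$\sum_{A\subseteq[L]}(L-|A|)\,y(A)\le\sum_{A\subseteq[L]}\sum_{l\in A}y_l(A)\le2^L.$$

Since $\sum_A(L-|A|)=L2^{L-1}$, some $A$ has $y(A)\le2/L$. The expected welfare at $b^A$ is then at most $2(n-|A|)/L+\Lambda^L$, and some realization of $b^A$ has no more. Letting $\eta\to0$ and $\Lambda\to R$ gives

$$\frac1{\Gamma^{\rm ex}(n,R)}\le\frac2L+\frac{R^L}{n-L}.\tag{8}$$

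For $R=1$, take $L=\lceil n/2\rceil$. The right side of (8) is at most $7/n$.

For $R\ge2$, take $L=\lfloor\frac12\log_Rn\rfloor$. If $L=0$, the bound $\Gamma^{\rm ex}\ge1$ suffices. Otherwise $L\le R^L\le\sqrt n\le n/2$, so the right side of (8) is at most $4/L$. Hence $\Gamma^{\rm ex}(n,R)=\Omega(1+\log n/\log R)$. ∎
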